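\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\T{\mathcal{T}}
\def\rr{\check\rho}
\def\h{\hfill\square}
\def\pf{\noindent{\bf Proof. }}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf HELLY-TYPE THEOREMS FOR THE SMALLEST INTERSECTING BALL PROBLEM WITH UNBOUNDED DYNAMICS AND NONCONVEX TARGETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Nam, Villalobos and An \cite{nva} extended Sylvester's \emph{smallest enclosing circle problem} to a \emph{smallest intersecting ball problem} generated by an unbounded convex dynamic, and proposed the study of nonconvex targets as the next step. In this paper we find all dynamics for which the optimal radius of the problem with finite targets is determined, up to a constant factor, by a bounded number of the targets. In any normed space, for targets of at most $b\ge2$ points, the least such number is $1$, $b+1$, $2^b$ or $\infty$. Paraboloids give $2^b$, and the number is infinite exactly when planar sections of the dynamic degenerate to a quadrant. In finite dimensions with a convex constraint, either the factor can be taken arbitrarily close to $1$ or no factor is possible. With nonconvex constraints, the infimum of the possible factors is $1$ or at least $2$, and the value $2$ occurs. The main tool is a core-set theorem valid for arbitrary minimax problems.

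\medskip
\noindent{\bf Key words.} Minimal time functions, the smallest intersecting ball problem, Helly-type theorems, core-sets, asymptotic cones.}

\section{Introduction and Preliminaries}

In 1857 Sylvester \cite{syl} asked for the smallest circle containing finitely many given points of the plane. However many points are given, at most three of them determine the circle. This instance of Helly's theorem gives short certificates of optimality, and it is the basis of fast sampling algorithms; see \cite{cl}.

Nam, Villalobos and An \cite{nva} considered the following extension. One is given a closed convex set $F$, called the dynamic, in a normed space $X$, together with nonempty closed targets $\Omega_1,\ldots,\Omega_m$ and a nonempty closed constraint set $\Omega$. One looks for $x\in\Omega$ and the least $t\ge0$ such that $x+tF$ meets every target. The dynamic may be unbounded. They treated convex data, and named the problem with nonconvex targets as the next goal. We study whether the basic feature of Sylvester's problem survives in that setting: is the optimal radius still determined by a few targets?

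Our standing assumption is the following:
\begin{center}
\emph{$X$ is a real normed space, and $F\ne X$ is a closed convex set with $0\in{\rm int}\,F$.}
\end{center}
The Minkowski function $\rho(x)=\inf\{t\ge0:x\in tF\}$ is then sublinear and Lipschitz, and $F=\{\rho\le1\}$. The zero set of $\rho$ is the asymptotic cone $F_\infty$. The minimal time function of the $i$th target is
\begin{equation*}
\T_i(x)=\inf\{t\ge0:(x+tF)\cap\Omega_i\ne\emptyset\}=\inf\{\rho(p-x):p\in\Omega_i\};
\end{equation*}
see \cite[Section 3]{nva} for these facts. In particular,
\begin{equation}\label{tri}
\T_i(x)\le\T_i(y)+\rho(y-x)\quad\mbox{for all }x,y\in X.
\end{equation}
We write $\rr(x)=\rho(-x)$ and $[m]=\{1,\ldots,m\}$, and $\B$ is the closed unit ball. Two dynamics are \emph{equivalent} if each lies in a positive multiple of the other.

The optimal radius, and the best lower bound for it that comes from $k$ targets, are
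\begin{equation}\label{radii}
R=\inf_{x\in\Omega}\max_{i\in[m]}\T_i(x),\qquad
R_k=\max_{1\le|I|\le k}\;\inf_{x\in\Omega}\max_{i\in I}\T_i(x).
\end{equation}
We look for inequalities $R\le CR_k$ with $C$ and $k$ independent of $m$. A subfamily that attains $R_k$ is then called a \emph{core-set}. Some restriction on the targets is necessary: for unions of two segments no such inequality holds unless $F$ is a half-space (Remark \ref{seg}). We therefore consider \emph{problems of type $b$}, in which every target has at most $b$ points. Each customer may then be served at any one of $b$ sites.

\begin{definition}
For $C>1$, let $h_F(b,C)$ be the least $k\ge1$ such that $R\le CR_k$ for all problems of type $b$, or $\infty$ if there is no such $k$. The Helly number of $F$ is $h_F(b)=\min_{C>1}h_F(b,C)$.
\end{definition}

For convex data and bounded dynamics, core-sets, approximate Helly theorems and related algorithms are well developed; see \cite{bc,bk,gls,iv,zt} and the references therein. The closest nonconvex results concern covering by expanded intervals, balls and cylinders \cite{apv}, the failure of such results for slabs \cite{hp}, and clustering of finite sets \cite{jtmf}. Obstructions of ladder type govern related questions in metric spaces \cite{ab,bp}. These nonconvex results rely on a symmetric distance. For an unbounded dynamic, $\rho(x)$ can vanish while $\rho(-x)$ is arbitrarily large, and then there are ladders of every length. We know of no earlier classification in this setting.

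Our main result, Theorem \ref{main}, states that for $b\ge2$,
\begin{equation*}
h_F(b)=\left\{\begin{array}{ll}
1&\mbox{if $F$ is a half-space},\\
b+1&\mbox{if $F$ is cylindrical and not a half-space},\\
2^b&\mbox{if $F$ is engulfing and not cylindrical},\\
\infty&\mbox{otherwise}.
\end{array}\right.
\end{equation*}
The two classes are defined in Section 3. Balls and half-cylinders are cylindrical, and paraboloids are engulfing. The last case has a single cause, namely the quadrant, which is the dynamic used in the numerical examples of \cite{nva}.

In Section 2 we prove a core-set theorem for general minimax problems. Section 3 describes the geometry of engulfing dynamics, and the Helly numbers are computed in Section 4. In Section 5 we decide when the factor $C$ can be taken close to $1$. Section 6 gives an algorithm and an extension to several facilities.

\section{Comatchings}

In this section $Z$ is an arbitrary set. For subsets $U_1,\ldots,U_m$ of $Z$ and a set or tuple $S$ of indices, put $U_S=\bigcap_{i\in S}U_i$.

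\begin{definition}
Let $U_i\subseteq V_i\subseteq Z$ for $i\in[m]$. A comatching of size $n$ for $(U,V)$ consists of indices $i_1,\ldots,i_n$ and points $x_1,\ldots,x_n\in Z$ such that
\begin{equation*}
x_r\notin V_{i_r}\quad\mbox{and}\quad x_r\in U_{i_q}\mbox{ for all }q\ne r.
\end{equation*}
We say that $S$ dominates $i$ if $U_S\subseteq V_i$.
\end{definition}

For $U=V$ this is the notion studied in \cite{pyz}. In that case a bound on comatchings gives a Helly theorem at once, by deleting dominated indices one at a time. For $U\ne V$ every deletion causes an error, and the number of deletions grows with $m$. We show that two such errors suffice. The proof combines the sampling lemma of \cite{cl,gw}, the compression argument of \cite{lw}, and a use of the minimax theorem as in \cite{my}.

\begin{lemma}\label{samp}
Suppose that every comatching for $(U,V)$ has size at most $k$, where $k\ge1$.\\[1ex]
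{\rm (i)} Let $S$ consist of $n\ge1$ independent draws from a probability $\mu$ on $[m]$. The expected $\mu$-measure of the set of indices not dominated by $S$ is at most $k/(n+1)$.\\
{\rm (ii)} Every nonempty $J\subseteq[m]$ has a nonempty subset $I$ with $|I|\le2k\log_2(2|J|)$ and $U_I\subseteq V_J$.\\
{\rm (iii)} There is a random tuple $S\in[m]^{2k}$ that dominates each given index with probability at least $1/2$.
\end{lemma}
\pf Draw $i_0,\ldots,i_n$ independently. The positions $r$ for which $i_r$ is not dominated by the other $n$ draws give a comatching, so there are at most $k$ of them. By symmetry, $0$ is such a position with probability at most $k/(n+1)$. This is (i).

Taking $n=2k$, we see that for every $\mu$ some $2k$-tuple in the support of $\mu$ dominates a set of measure greater than $1/2$. Apply this repeatedly to the uniform measure on the part of $J$ that is not yet dominated. After at most $\log_2(2|J|)$ rounds nothing is left, which proves (ii). Statement (iii) follows from the same fact by the minimax theorem for finite games. $\h$\medskip

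For $k\ge1$ define
\begin{equation*}
s(k)=2k\big(\lceil3\log_2k\rceil+12\big).
\end{equation*}

\begin{theorem}\label{core}
Let $U_i\subseteq V_i\subseteq W_i\subseteq Z$ for $i\in[m]$. Suppose that all comatchings for $(U,V)$ and for $(V,W)$ have size at most $k$. Then there is a nonempty $I\subseteq[m]$ with
\begin{equation*}
|I|\le s(k)\quad\mbox{and}\quad\bigcap_{i\in I}U_i\subseteq\bigcap_{i=1}^mW_i.
\end{equation*}
\end{theorem}
\pf Put $L=\lceil3\log_2k\rceil+12$, $s=2kL$ and $n=Ls+1$. Since $2^{2L/3}\ge256k^2$ and $2^{L/3}\ge L^2/16$, one has $4kn\le12k^2L^2\le2^L$.

Suppose that the conclusion fails. For each nonempty $I$ with $|I|\le s$, fix a point $x_I\in U_I\setminus W_{[m]}$. Let $S_1,\ldots,S_n$ be independent copies of the random tuple given by Lemma \ref{samp}(iii) for the pair $(V,W)$. If $x\notin W_i$ and $S_j$ dominates $i$, then $x\notin V_{S_j}$. Hence
\begin{equation}\label{half}
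{\rm Prob}\,(x\in V_{S_j})\le1/2\quad\mbox{for each fixed }x\notin W_{[m]}.
\end{equation}

The tuples have $2kn$ positions in all. Fix a sequence of $s$ positions, with repetitions allowed, and let $I$ be the set of indices in them. At least $n-s$ tuples contain none of these positions, and these tuples are independent of $x_I$. By (\ref{half}), the probability that $x_I\in V_{S_j}$ for all $j$ is at most $2^{s-n}$. The probability that this happens for some sequence of positions is thus at most
\begin{equation*}
(2kn)^s2^{s-n}=(4kn)^s2^{-n}\le2^{Ls-n}=1/2.
\end{equation*}

On the other hand, it always happens. Indeed, let $J$ be the set of all entries of the tuples. Lemma \ref{samp}(ii) for the pair $(U,V)$ gives a nonempty $I\subseteq J$ with $|I|\le2k\log_2(4kn)\le s$ and $x_I\in U_I\subseteq V_J$. This contradiction proves the theorem. $\h$\medskip

We now apply this to minimal time functions. Let $\kappa_F(b,C)$ be the supremum of all $n$ for which there are targets $\Omega_1,\ldots,\Omega_n$ of at most $b$ points and $x_1,\ldots,x_n\in X$ such that
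\begin{equation}\label{com}
\T_i(x_i)>C\quad\mbox{and}\quad\T_i(x_j)\le1\mbox{ for all }j\ne i.
\end{equation}
By (\ref{tri}), such points satisfy
\begin{equation}\label{anti}
\rho(x_j-x_i)>C-1\quad\mbox{for all }i\ne j.
\end{equation}

\begin{corollary}\label{equal}
One has $\kappa_F(b,C)\le h_F(b,C)$. If $\kappa_F(b,C)\le k$, then
\begin{equation*}
h_F(b,C^2)\le s(k)\quad\mbox{and}\quad h_F(b,C^{s(k)+2})\le k.
\end{equation*}
Consequently, $h_F(b)=\min_{C>1}\kappa_F(b,C)$.
\end{corollary}
\pf If (\ref{com}) holds with $n\ge2$, take $\Omega=\{x_1,\ldots,x_n\}$. Then $R_{n-1}\le1$ and $R>C$, which gives the first claim.

Now let $\kappa_F(b,C)\le k$ and $s=s(k)$. For a problem of type $b$ put $U_i(t)=\{x\in\Omega:\T_i(x)\le t\}$. By positive homogeneity, comatchings for $(U(t),U(Ct))$ have size at most $k$ for every $t>0$. Theorem \ref{core} gives $I$ with $|I|\le s$ and $U_I(t)\subseteq U_{[m]}(C^2t)$. If $t>R_s$, the left side is nonempty, so $R\le C^2t$.

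For the remaining bound, start from a set $I$ with $|I|\le s$ and $U_I(C^st)\subseteq U_{[m]}(C^{s+2}t)$. For $r=s-1,\ldots,0$ do the following. If $|I|>k$, some element of $I$ is dominated by the others for the pair $(U(C^rt),U(C^{r+1}t))$; delete it. At the end, $|I|\le k$ and $U_I(t)\subseteq U_{[m]}(C^{s+2}t)$. It remains to take $t>R_k$. $\h$

\begin{remark}{\rm
The argument applies to any nonnegative functions $f_i$ whose sublevel sets at levels $t$ and $Ct$ have comatchings of size at most $k$ for all $t>0$. In this generality the factor $C^2$ is optimal, even for $k=1$. Given $s$, take a tournament in which every $s$ vertices are beaten by a common vertex \cite{er}. For an $s$-set $S$ of vertices, let $f_i(S)=1$ if $i\in S$, let $f_i(S)=C$ if $i\notin S$ is beaten by a member of $S$, and let $f_i(S)=C^2$ otherwise. Then $f_j\le Cf_i$ whenever $i$ beats $j$, so there is no comatching of size two. Any $s$ of the functions equal $1$ at a common point, but $\max_if_i\equiv C^2$.}
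\end{remark}

\section{General Properties of Engulfing Dynamics}

In this section we introduce the two classes of dynamics that occur in the classification and describe their members.

\begin{definition}
The dynamic $F$ is cylindrical if there is $\omega\ge1$ such that
\begin{equation*}
u-v\in\omega F\quad\mbox{or}\quad v-u\in\omega F\qquad\mbox{for all }u,v\in F.
\end{equation*}
It is engulfing with constant $M\ge2$ if
\begin{equation}\label{eng}
2u-v\in MF\quad\mbox{or}\quad v-u\in MF\qquad\mbox{for all }u,v\in F.
\end{equation}
\end{definition}

Both properties pass to equivalent dynamics. A cylindrical dynamic is engulfing with $M=\omega+1$. The name of the second property is borrowed from an analogous property of sections of convex functions \cite{gh}.

\begin{proposition}\label{cyl}
The dynamic $F$ is cylindrical if and only if it is equivalent to $G\cap\{\ell\le1\}$, where $G=-G$ is a closed convex neighborhood of $0$ and $\ell$ is a continuous linear functional, possibly zero.
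\end{proposition}
\pf If $u,v\in G\cap\{\ell\le1\}$, then $\pm(u-v)\in2G$, and $\ell$ is nonpositive at one of these two vectors. So such sets are cylindrical.

Conversely, let $F$ be cylindrical, and let $G={\rm cl}(F-F)\subseteq2(F-F)$. If $\rr$ is bounded on $F$, then $F$ is equivalent to $G$. Otherwise choose $u\in F$ with $\rr(u)>\omega+1$. By the Hahn--Banach theorem there is a linear $\ell\le\rho$ with $\ell(-u)=\rr(u)$. Then $F\subseteq G\cap\{\ell\le1\}$, and it suffices to bound $\rho(z)$ for $z\in F-F$ with $\ell(z)\le1$. If $z\notin\omega F$, then $v=-z/\omega\in F$. Since $\rho(v-u)\ge\ell(v-u)>\omega$, one has $u-v\in\omega F$. Thus $\rho(z)/\omega=\rho(-v)\le\omega+\rr(u)$. $\h$\medskip

If $X$ is finite dimensional and $F_\infty$ is a subspace, then $F$ is the sum of $F_\infty$ and a bounded set, so it is cylindrical. If $F_\infty$ is not a subspace, choose $e\in F_\infty$ with $\rho(-e)=1$, and a linear functional $\tau$ with $\tau(e)=1$ and $-\tau\le\rho$. We regard $\tau$ as the height and define the horizontal dilations
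\begin{equation*}
J_\lambda(x)=\lambda\big(x-\tau(x)e\big)+\tau(x)e,\qquad\lambda\in\R.
\end{equation*}
They satisfy $J_\lambda J_\mu=J_{\lambda\mu}$.

\begin{proposition}\label{axis}
Suppose that $F_\infty$ is not a subspace. Then $F$ is engulfing if and only if $J_{-2}(F)\subseteq cF$ for some $c\ge1$.
\end{proposition}
\pf Let $F$ be engulfing, and let $u\in F$ have height $\alpha\ge-1$. Put $t=\alpha+M+1>0$. Since $\rho(u-te)\ge t-\alpha>M$, condition (\ref{eng}) gives $2te-u\in MF$. Subtracting $(2M+2)e$, we get $\rho(J_{-1}u)\le3M+2$.

If $\alpha\le M+1$, then $\rho(J_2u)=\rho(2u-\alpha e)\le M+3$. Otherwise put $t=\alpha-M-1>0$. Then $\rho(te-u)\ge\alpha-t>M$, so $2u-te\in MF$ and $\rho(J_2u)\le2M+1$. Hence $J_{-2}=J_{-1}J_2$ maps $F$ into a multiple of $F$.

Conversely, let $J_{-2}(F)\subseteq cF$. For $-8\le\lambda\le16$, the map $J_\lambda$ is a convex combination of $J_{-2}^3$ and $J_{-2}^4$, so $J_\lambda(F)\subseteq c^4F$. Let $u,v\in F$ and $\gamma=3\tau(u)-2\tau(v)$. Then
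\begin{equation*}
2u-v=\tfrac18J_{16}u+\tfrac14J_{-4}v+\tfrac58\gamma e,\qquad
v-u=\tfrac15J_5v+\tfrac15J_{-5}u-\tfrac25\gamma e.
\end{equation*}
The first vector lies in $c^4F$ if $\gamma\ge0$, and the second does if $\gamma\le0$. $\h$

\begin{example}\label{par}{\rm
Let $Y\ne\{0\}$ be a normed space and $F=\{(y,\alpha)\in Y\times\R:\|y\|^p\le\alpha+1\}$ with $p>1$. Then $cF=\{\|y\|^p\le c^{p-1}(\alpha+c)\}$, so $J_{-2}(F)\subseteq cF$ when $c^{p-1}\ge2^p$. Thus $F$ is engulfing. It is not cylindrical, because every $(y,0)$ lies in $F-F$ and $\rho(\pm y,0)=\|y\|$. For $p=1$ the dynamic is not engulfing, since $J_{-2}$ does not preserve $F_\infty$.}
\end{example}

We say that $F$ \emph{degenerates to a quadrant} if there are linear maps $A_n:\R^2\to X$ such that $A_n^{-1}(F)$ converges to $\R^2_-=(-\infty,0]^2$ in the sense of Painlev\'e--Kuratowski. We use the following facts from \cite[Chapter 4]{rw}. On closed convex subsets of $\R^2$ containing $0$, this convergence is metrizable and every sequence has a convergent subsequence. A compact set in the interior of the limit is eventually contained in the sets of the sequence. A compact set disjoint from the limit is eventually disjoint from them.

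The next result is in the spirit of Benoist's description of hyperbolic convex sets through their limits \cite{be}. Its converse is part of Theorem \ref{main}.

\begin{proposition}\label{quad}
If $F$ is not engulfing, then it degenerates to a quadrant.
\end{proposition}
\pf Choose $u_n,v_n\in F$ with $2u_n-v_n\notin nF$ and $v_n-u_n\notin nF$. Let
\begin{equation*}
G_n=\{(\alpha,\beta)\in\R^2:\alpha u_n+\beta v_n\in F\}.
\end{equation*}
This set contains $(0,0)$, $(1,0)$ and $(0,1)$. It contains neither $\lambda(2,-1)$ nor $\lambda(-1,1)$ for $\lambda\ge1/n$. Pass to a subsequence with limit $G$. Then ${\rm int}\,G$ misses the two open rays through $(2,-1)$ and $(-1,1)$.

As $\lambda\to\infty$, the sets $\lambda G$ converge to the cone $K={\rm cl}\bigcup_{\lambda>0}\lambda G$. Its interior $\bigcup_{\lambda>0}\lambda\,{\rm int}\,G$ contains the open positive quadrant and misses both rays. So $K$ lies in the sector between the rays that contains this quadrant, and the angle of that sector is less than $\pi$. Thus $K$ is the image of $\R^2_-$ under an invertible linear map. A diagonal sequence of the sets $\lambda G_n$ converges to $K$, which proves the claim. $\h$\medskip

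The estimates below are the form in which (\ref{eng}) will be used.

\begin{lemma}\label{abs}
Let $F$ be engulfing with constant $M$, and let $u,v,w\in F$.\\[1ex]
{\rm (i)} If $\rr(v)\le\rr(u)/4$, then $\rho(u-v)\le M+1$.\\
{\rm (ii)} If $\rr(v)\le\rr(u)$ and $\rho(v-w)>M^3$, then $\rho(u/2+w-v)\le M^3/2$.
\end{lemma}
\pf (i) By (\ref{eng}) for $u/2$ and $v$, either $\rho(u-v)\le M$ or $\rho(v-u/2)\le M$. In the second case,
\begin{equation*}
\rr(u)/2\le M+\rr(v)\le M+\rr(u)/4.
\end{equation*}
Then $\rr(v)\le M$, and $\rho(u-v)\le1+M$.

(ii) Put $z=w-v$. We claim that $v+2^jz\in M^jF$ for $0\le j\le3$. This holds for $j=0$. If it holds for some $j<3$, apply (\ref{eng}), scaled by $M^j$, to $v+2^jz$ and $v$. The alternative $-2^jz\in M^{j+1}F$ is excluded because $\rho(-z)>M^3$, and the claim follows for $j+1$. By (i), $\rho(u-v/4)\le M+1$. Therefore
\begin{equation*}
\rho(u/2+z)\le\tfrac12\rho(u-v/4)+\tfrac18\rho(v+8z)\le\tfrac12(M+1)+\tfrac18M^3\le\tfrac12M^3,
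\end{equation*}
as required. $\h$

\section{Helly Numbers of Unbounded Dynamics}

We begin with single-point targets, where only the constraint is nonconvex. Call a set \emph{$C$-hidden} if it is disjoint from $CF$ and the midpoint of any two distinct points of it lies in $F$. This is a quantitative midpoint version of the hidden sets of Banakh and Hetman \cite{bh}.

\begin{theorem}\label{hid}
The number $\kappa_F(1,C)$ is the supremum of the sizes of finite $C$-hidden sets. Hence $h_F(1)$ is the supremum of all $n$ such that $C$-hidden sets of $n$ points exist for every $C>1$.
\end{theorem}
\pf Suppose that (\ref{com}) holds with $\Omega_i=\{p_i\}$, and put $y_i=p_i-x_i\notin CF$. For $i\ne j$ one has $y_i+y_j=(p_i-x_j)+(p_j-x_i)\in2F$. So the $y_i$ are distinct and form a $C$-hidden set. Conversely, a $C$-hidden set $\{y_i\}$ gives (\ref{com}) with $p_i=y_i/2$ and $x_i=-y_i/2$. The last statement follows from Corollary \ref{equal}. $\h$

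\begin{example}\label{pow}{\rm
The convex set $F=\{y\in\R^3:y_2,y_3\ge-1,\ |y_1|^3\le(y_2+1)(y_3+1)\}$ has the polyhedral asymptotic cone $\{0\}\times\R^2_+$. Nevertheless $h_F(1)=\infty$. Indeed, let $N>16C$ and $\alpha^3=N^{n+2}/4$, and consider the points $(\alpha,N^i,N^{n+1-i})$ for $i\in[n]$. They lie outside $CF$ because $C(y_2+C)(y_3+C)\le4CN^{n+1}<\alpha^3$. Their midpoints satisfy $y_2y_3\ge\alpha^3$.}
\end{example}

For targets of several points, the essential step is the following bound.

\begin{lemma}\label{count}
If $F$ is engulfing with constant $M$, then $\kappa_F(b,M^3+1)\le2^b$.
\end{lemma}
\pf We use induction on $b$, allowing empty targets, for which $\T_i\equiv\infty$. The case $b=0$ is clear. Let $b\ge1$, and let (\ref{com}) hold with $C=M^3+1$ and $n\ge2$. For a point $p$ of a target, put
\begin{equation}\label{cluster}
B(p)=\{j\in[n]:p-x_j\in F\}.
\end{equation}
Write $j\sim l$ if $j=l$ or some $B(p)$ contains both indices, and let $N(j)=\{l:l\sim j\}$.

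Among all pairs $(p,j)$ with $j\in B(p)$, choose one for which $\rr(p-x_j)$ is largest. Let $p\in\Omega_i$ and $u=p-x_j$. We claim that
\begin{equation}\label{step}
\rho(u/2+x_q-x_r)\le M^3/2\quad\mbox{whenever }q\sim r.
\end{equation}
This is clear if $q=r$. Otherwise $q,r\in B(p')$ for some $p'$. By (\ref{anti}) and the choice of $u$, Lemma \ref{abs}(ii) applies with $v=p'-x_q$ and $w=p'-x_r$, and gives (\ref{step}).

If some $l$ belonged to $N(i)\cap N(j)$, then
\begin{equation*}
\T_i(x_i)\le\rho(p-x_i)\le\rho(u/2+x_j-x_l)+\rho(u/2+x_l-x_i)\le M^3,
\end{equation*}
contrary to (\ref{com}). Hence $N(i)$ and $N(j)$ are disjoint, and some index $r$ has $|N(r)|\le n/2$.

Let $A=[n]\setminus N(r)$. For each $q\in A$, the target $\Omega_q$ has a point $p_q$ with $r\in B(p_q)$. Then $B(p_q)\subseteq N(r)$, so $B(p_q)$ misses $A$. Thus (\ref{com}) still holds on $A$ after $p_q$ is deleted from $\Omega_q$ for every $q\in A$. By induction, $n/2\le|A|\le2^{b-1}$. $\h$

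\begin{theorem}\label{main}
The following hold for every $b\ge1$.\\[1ex]
{\rm (i)} If $F$ is a half-space, then $h_F(b)=1$.\\
{\rm (ii)} If $F$ is cylindrical and is not a half-space, then $h_F(b)=b+1$.\\
{\rm (iii)} If $F$ is engulfing and is not cylindrical, then $h_F(b)=2^b$.\\
{\rm (iv)} The dynamic $F$ fails to be engulfing if and only if it degenerates to a quadrant. In this case, for all $k$ and $C$ there is a problem of type $2$ in which $\Omega$ is a segment and $R>CR_k$. In particular, $h_F(b)=\infty$ if $b\ge2$.\\[1ex]
Moreover, if $F$ is engulfing with constant $M$, then every problem of type $b$ satisfies
\begin{equation}\label{expl}
R\le(M^3+1)^2R_s\quad\mbox{with}\quad s=6(b+4)2^b.
\end{equation}
\end{theorem}
\pf Lemma \ref{count} and Corollary \ref{equal} give (\ref{expl}) and the upper bound in (iii).

(i) If $F=\{\ell\le1\}$, then $\T_i(x)=\max\{0,\min_{\Omega_i}\ell-\ell(x)\}$. One of these functions majorizes all the others.

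(ii) Let (\ref{com}) hold with $C=\omega+1$. If a set $B(p)$ from (\ref{cluster}) contained two indices $j$ and $l$, then $x_j-x_l\in F-F$, which contradicts (\ref{anti}). So $n-1\le b$, and $h_F(b)\le b+1$ by Corollary \ref{equal}.

For the lower bound, we first note that for any $F$ other than a half-space,
\begin{equation}\label{space}
\mbox{there is $z\in X$ with $\rho(z)>0$ and $\rho(-z)>0$.}
\end{equation}
Suppose not, and take a nonzero linear $\ell\le\rho$. If $\ell(z)<0$, then $\rho(-z)>0$, so $\rho(z)=0$. Hence $\{\ell\le0\}\subseteq F_\infty$, and $F$ is a half-space. This proves (\ref{space}). Given $C$, scale $z$ so that $\rho(\pm z)>C$. The points $x_j=jz$ for $0\le j\le b$ and the targets $\Omega_i=\{x_j:j\ne i\}$ satisfy (\ref{com}).

(iii) Fix $C$. Since $F$ is not cylindrical, we can successively choose $u_j,v_j\in F$ for $j\in[b]$ such that $z_j=u_j-v_j$ satisfies
\begin{equation*}
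\rho(\pm z_j)>bC+\sum_{l<j}\big(\rr(u_l)+\rr(v_l)\big).
\end{equation*}
For $\sigma\in\{0,1\}^b$ define $x_\sigma=\sum_l\sigma_lz_l$, and let $\Omega_\sigma$ consist of the points
\begin{equation*}
p_{\sigma,j}=\sum_{l<j}u_l+(1-\sigma_j)z_j+\sum_{l>j}\sigma_lz_l,\qquad j\in[b].
\end{equation*}
If $\sigma'\ne\sigma$ and $j$ is the last place where they differ, then $p_{\sigma,j}-x_{\sigma'}=\sum_{l<j}(u_l-\sigma'_lz_l)$. Each term is $u_l$ or $v_l$, so this vector lies in $bF$. On the other hand,
\begin{equation*}
p_{\sigma,j}-x_\sigma=\pm z_j+\sum_{l<j}(u_l-\sigma_lz_l)\notin bCF\quad\mbox{for every }j.
\end{equation*}
Dividing all points by $b$, we obtain (\ref{com}) with $n=2^b$.

(iv) Suppose that $A_n^{-1}(F)\to\R^2_-$. Since the limit is a cone, $\rho(A_ny)\to0$ for $y\in{\rm int}\,\R^2_-$, and $\rho(A_ny)\to\infty$ uniformly on compact sets disjoint from $\R^2_-$. Put $x(\xi)=(\xi,-\xi)$ and $p[\alpha,\beta]=(\alpha,-\beta)$. Then $p[\alpha,\beta]-x(\xi)$ lies in $\R^2_-$ exactly when $\alpha\le\xi\le\beta$, and in its interior when both inequalities are strict. Define
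\begin{equation*}
\Omega=A_n\{x(\xi):0\le\xi\le k\},\qquad
\Omega_i=A_n\big\{p[-1,i-\tfrac23],\;p[i+\tfrac23,k+1]\big\}\quad(0\le i\le k).
\end{equation*}
For integers $j\ne i$ in $[0,k]$ one has $\T_i(A_nx(j))\to0$, so $R_k\to0$. Every $\xi\in[0,k]$ is within $1/2$ of some integer $i$, and $\T_i(A_nx(\xi))\to\infty$ uniformly for such $\xi$. So $R\to\infty$, and $R>CR_k$ for large $n$. By (\ref{expl}), $F$ is not engulfing. The converse is Proposition \ref{quad}. $\h$

\begin{remark}\label{seg}{\rm
Let $z$ be as in (\ref{space}), let $\Omega=[0,k]z$, and let $\Omega_i=\Omega\setminus(i-\frac23,i+\frac23)z$ for $0\le i\le k$. Then $R_k=0<R$. Thus, for targets that are unions of two segments, only half-spaces admit an inequality $R\le CR_k$.}
\end{remark}

\begin{example}{\rm
Consider the planar dynamics
\begin{equation*}
\{|y|\le1,\ \alpha\ge-1\},\qquad\{y^2\le\alpha+1\},\qquad\{y^2\le\alpha+1,\ y\ge-1\}.
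\end{equation*}
All three have the same asymptotic cone, a vertical ray. By Propositions \ref{cyl} and \ref{axis} and Theorem \ref{main}, their Helly numbers for $b\ge2$ are $b+1$, $2^b$ and $\infty$, respectively. The dynamic $\{y\le1,\ \alpha\le1\}$ of \cite[Section 5]{nva} has $h_F(1)=2$ and $h_F(2)=\infty$.}
\end{example}

\section{Core-Sets of Arbitrary Accuracy}

In this section $X=\R^d$ with the Euclidean norm, and we ask when the factor can be taken close to $1$. The answer depends on whether the constraint is convex.

We first treat convex constraints. Let $F$ be engulfing with constant $M$, and let $\Omega$ be compact and convex. Fix $0<\delta\le1$ and put
\begin{equation*}
\eta=\frac{\delta}{32M},\qquad C=1+(M+2)\delta,\qquad F_\lambda=\{u\in F:\rr(u)\le\lambda\}\quad(0\le\lambda<\infty).
\end{equation*}
For $t>0$ and $x\in\Omega$, let $\ph_t(x)$ be a maximizer of $y\mapsto\rr(x-y)$ over $\{y\in\Omega:\rho(x-y)\le\delta t\}$. By (\ref{tri}), replacing $x$ by $\ph_t(x)$ increases each $\T_i$ by at most $\delta t$. The next lemma shows that this replacement absorbs small perturbations of $x$.

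\begin{lemma}\label{desc}
Let $x,x',x''\in\Omega$ and $p\in X$. Suppose that $p-x'$ and $p-x''$ lie in $F_\lambda$, where $\lambda=\rr(p-x'')$, and that $x'-x\in\eta(F_\lambda-F_\lambda)$. Then $\rho(p-\ph_1(x))\le C$.
\end{lemma}
\pf Put $u=p-x''$, $v=p-x'$ and $w=x-\ph_1(x)\in\delta F$. Write $x'-x=\eta(c'-c)$ with $c,c'\in F_\lambda$, so that
\begin{equation}\label{dec}
p-\ph_1(x)=v+\eta c'-\eta c+w.
\end{equation}
Note that $\eta\le1/64$. If $\lambda<1$, the value of $\rho$ at (\ref{dec}) is at most $1+2\eta+\delta\le C$. So let $\lambda\ge1$.

Suppose first that $\rr(v)\ge\lambda/16$. Lemma \ref{abs}(i) gives $\rho(v-c/64)\le M+1$. Since $v-\eta c=(1-64\eta)v+64\eta(v-c/64)$, one has $\rho(v-\eta c)\le1+64\eta M=1+2\delta$. The value of $\rho$ at (\ref{dec}) is thus at most $1+3\delta+\eta\le C$.

Suppose now that $\rr(v)<\lambda/16$, and put $y=x-x''=u-(v+\eta c')+\eta c$. Lemma \ref{abs}(i) applies to $u/2$ and $(v+\eta c')/2$, so $\rho(y)\le2(M+1)+\eta\le4M$. Subadditivity of $\rr$ gives
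\begin{equation*}
\lambda=\rr(u)\le\rr(y)+\lambda/16+\eta\lambda+\eta,
\end{equation*}
so $\rr(y)\ge\lambda/2$. By convexity, $x-\delta y/(4M)\in\Omega$, and this point is admissible in the definition of $\ph_1(x)$. Hence $\rr(w/\delta)\ge\lambda/(8M)$. Now Lemma \ref{abs}(i) applies to $w/\delta$ and $c/(32M)$, and gives $\rho(w-\eta c)\le(M+1)\delta$. The value of $\rho$ at (\ref{dec}) is at most $1+\eta+(M+1)\delta\le C$. $\h$\medskip

The following count is similar to the covering arguments of \cite{apv}.

\begin{lemma}\label{count2}
Let $\Omega_1,\ldots,\Omega_n$ have at most $b$ points each, and let $x_1,\ldots,x_n\in\Omega$ satisfy $\T_i(\ph_1(x_i))>C$ and $\T_i(x_j)\le1$ for $j\ne i$. Then $n\le b!\,(6/\eta)^{db}$.
\end{lemma}
\pf We again use induction, starting from $b=0$. Let $b\ge1$ and $n\ge2$, and define $B(p)$ by (\ref{cluster}). For each $i$ choose $p_i\in\Omega_i$ with $|B(p_i)|\ge(n-1)/b$, and put
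\begin{equation*}
\lambda_i=\max\{\rr(p_i-x_j):j\in B(p_i)\}.
\end{equation*}
Let $\lambda=\lambda_r$ be the least of these numbers. The points $p_r-x_j$ with $j\in B(p_r)$ lie in the symmetric convex set $D=F_\lambda-F_\lambda$. Apply the usual volume estimate to a maximal $\eta/2$-separated subset of these points, in the norm defined by their symmetric convex hull. It shows that they split into at most $(5/\eta)^d$ parts, each with all differences in $\eta D$. So there is a set $A$ of indices with
\begin{equation*}
|A|\ge\frac{n-1}{b\,(5/\eta)^d}\quad\mbox{and}\quad x_l-x_i\in\eta D\mbox{ for all }i,l\in A.
\end{equation*}

Let $i\in A$, and suppose that $l\in A\cap B(p_i)$. Choose $j\in B(p_i)$ attaining $\lambda_i$. Since $\lambda_i\ge\lambda$, Lemma \ref{desc} applies to $x_i,x_l,x_j$ and $p_i$. It gives $\T_i(\ph_1(x_i))\le C$, a contradiction. Thus $B(p_i)$ misses $A$, and the hypothesis still holds on $A$ after each $p_i$ is deleted from $\Omega_i$. By induction,
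\begin{equation*}
n\le1+b\,(5/\eta)^d\,(b-1)!\,(6/\eta)^{d(b-1)}\le b!\,(6/\eta)^{db},
\end{equation*}
which is the claim. $\h$

\begin{theorem}\label{conv}
Let $X=\R^d$, and consider problems with a convex constraint set. Exactly one of the following holds.\\[1ex]
{\rm (i)} The dynamic $F$ is engulfing with some constant $M$. Then, for all $b\ge1$ and $0<\ve\le1$, every such problem of type $b$ satisfies
\begin{equation*}
R\le(1+\ve)R_{s(k)},\quad\mbox{where }k=\big\lceil b!\,(1152M^2/\ve)^{db}\big\rceil.
\end{equation*}
{\rm (ii)} The dynamic $F$ degenerates to a quadrant. Then there are no constants $C$ and $k$ such that $R\le CR_k$ for all such problems of type $2$.
\end{theorem}
\pf By Theorem \ref{main}(iv), only the inequality in (i) needs proof. Take $\delta=\ve/(6M)$, so that $C^2\le1+\ve$ and $6/\eta=1152M^2/\ve$. Let $t>R_{s(k)}$. For each nonempty $I$ with $|I|\le s(k)$, choose a point of $\Omega$ at which $\max_{i\in I}\T_i\le t$. Replace $\Omega$ by the convex hull of these finitely many points, and define the following subsets of it:
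\begin{equation*}
U_i=\{\T_i\le t\},\qquad V_i=\{\T_i\circ\ph_t\le Ct\},\qquad W_i=\{\T_i\circ\ph_{Ct}\circ\ph_t\le C^2t\}.
\end{equation*}
By (\ref{tri}), $U_i\subseteq V_i\subseteq W_i$. Lemma \ref{count2}, after scaling by $1/t$, shows that comatchings for $(U,V)$ have size at most $k$. The same bound holds for a comatching $(x_j)$ for $(V,W)$, by applying the lemma to the points $\ph_t(x_j)$ after scaling by $1/(Ct)$. Theorem \ref{core} now shows that $W_{[m]}\ne\emptyset$. Hence $R\le C^2t\le(1+\ve)t$. $\h$\medskip

For nonconvex constraints the class of dynamics is smaller, and it can be described by means of the asymptotic cone. The case $b=1$ is related to the polyhedral approximation of unbounded convex sets studied in \cite{nr}.

\begin{theorem}\label{gap}
Let $X=\R^d$ and $b\ge1$. The following are equivalent:\\[1ex]
{\rm (i)} $h_F(b,C)<\infty$ for every $C>1$.\\
{\rm (ii)} $h_F(b,C)<\infty$ for some $C\in(1,2)$.\\
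{\rm (iii)} $F\subseteq F_\infty+r\B$ for some $r>0$. In addition, $F_\infty$ is polyhedral if $b=1$, and $F_\infty=Y+\R_+e$ for a subspace $Y$ and a vector $e$, possibly zero, if $b\ge2$.
\end{theorem}
\pf Clearly (i) implies (ii). Assume (ii). By Corollary \ref{equal} and Theorem \ref{hid}, the sizes of $C$-hidden sets are bounded.

Suppose that $F_\infty$ is not polyhedral. Within its span, $F_\infty$ is the intersection of the half-spaces that support it at points with a unique supporting hyperplane \cite[Theorem 18.8]{ro}. So there are arbitrarily many such points with distinct hyperplanes. Their midpoints lie in the relative interior of $F_\infty$, since a hyperplane supporting at a midpoint supports at both endpoints. Move the points slightly out of $F_\infty$ within its span, and multiply them by a large number. This gives arbitrarily large $C$-hidden sets, a contradiction.

Next we prove by induction on $d$ that the bound on $C$-hidden sets implies $F\subseteq F_\infty+r\B$ for some $r$. This inclusion is trivial for a set equal to the whole space, and in particular for $d=0$. Suppose first that $F$ does not contain arbitrarily large balls. By John's theorem, the minimal widths of the sets $F\cap n\B$ are bounded. Hence $\la u,\cdot\ra$ is bounded on $F$ for some unit vector $u$. Put $G=F\cap u^\perp$. There is a constant $c$ with $x-\la u,x\ra u\in cG$ for all $x\in F$, and the inclusion for $G$ gives the inclusion for $F$.

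Suppose now that $F$ contains arbitrarily large balls and that the inclusion fails for all $r$. Let $\sigma_F$ be the support function of $F$. The closure of its domain is the polar cone $F_\infty^\circ$ \cite[Corollary 14.2.1]{ro}, and
\begin{equation*}
{\rm dist}(x,F_\infty)=\sup\{\la a,x\ra:a\in F_\infty^\circ\cap\B\}.
\end{equation*}
So $\sigma_F$ takes arbitrarily large finite values on unit vectors. Equivalently, there are arbitrarily short vectors $a$ with $\sigma_F(a)=1$. Put $\delta=(2-C)/6$. Given $N$, choose $w$ with $w+(N/\delta)\B\subseteq F$. Then choose such an $a$ with $\|a\|\,\|w\|\le1$, and $y\in F$ with $\la a,y\ra>1-\delta$. The point $z=(1-\delta)y+\delta w$ satisfies
\begin{equation*}
z+N\B\subseteq F\quad\mbox{and}\quad\rho(z)\ge\la a,z\ra>1-3\delta=C/2.
\end{equation*}
Choose $z_1,z_2,\ldots$ in this way, each time with $N$ larger than the norms of the earlier points. Then the points $2z_i$ form an infinite $C$-hidden set, a contradiction.

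If $b\ge2$, then $F$ is also engulfing, by Theorem \ref{main}. Suppose that $F_\infty$ is not a subspace. By Proposition \ref{axis}, $J_{-2}(F_\infty)\subseteq F_\infty$. For $x\in F_\infty$ one has $\tau(x)\ge0$, and the vectors $2^{-n}J_{-2}^nx\in F_\infty$ accumulate at $\pm(x-\tau(x)e)$. Hence $F_\infty=(F_\infty\cap-F_\infty)+\R_+e$. This proves (iii).

Assume (iii) with $b=1$. The polar set $F^\circ$ is compact, the cone $K=F_\infty^\circ$ is polyhedral, and $K\cap r^{-1}\B\subseteq F^\circ\subseteq K$. Let $c=1+\max_{a\in F^\circ}\|a\|$, and choose $\delta\in(0,1)$ with $\delta cr\le1-1/C$. Fix $a_0\in F^\circ$. Since $K$ is polyhedral, for every $a\in F^\circ$ close enough to $a_0$ one has
\begin{equation*}
a'=a_0+(a-a_0)/\delta\in K\cap c\B\subseteq crF^\circ.
\end{equation*}
As $a=(1-\delta)a_0+\delta a'$, it follows that $\la a,x\ra\le\max\{0,\la a_0,x\ra\}+\delta cr\rho(x)$ for all $x$. By compactness there are $a_1,\ldots,a_q\in F^\circ$ such that
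\begin{equation*}
\rho(x)/C\le\max\{0,\la a_1,x\ra,\ldots,\la a_q,x\ra\}\le\rho(x).
\end{equation*}
For each $l\in[q]$, keep a target point at which $\la a_l,\cdot\ra$ is largest. These targets show that $R\le CR_q$.

Finally, assume (iii) with $b\ge2$. Let $\pi$ be the orthogonal projection onto $(Y+\R e)^\perp$, and let $\ell$ be a Lipschitz constant of $\rho$. For every $z$, one of the vectors $\pm(z-\pi z)$ lies in $F_\infty$, so $\min\{\rho(z),\rho(-z)\}\le\ell\|\pi z\|$. If (\ref{com}) holds, the points $\pi x_i$ are therefore $(C-1)/\ell$-separated by (\ref{anti}). All but one of them lie in the union of $b$ translates of the bounded set $-\pi(F)$. Thus $\kappa_F(b,C)<\infty$ for every $C>1$, and (i) follows from Corollary \ref{equal}. $\h$\medskip

The number $2$ in Theorem \ref{gap} cannot be increased.

\begin{proposition}
Let $d\ge2$ and $F=\{(y,\alpha)\in\R^{d-1}\times\R:\|y\|^2\le\alpha+1\}$. Then $h_F(1,C)$ is infinite for $1<C<2$ and finite for $C>2$.
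\end{proposition}
\pf The first claim follows from Theorem \ref{gap}. Let $C>2$, write the targets as $(p_i,c_i-1)$, and put
\begin{equation*}
g_i(x)=\|x-p_i\|^2-c_i,\qquad\tilde g_i(x)=\|x-p_i\|^2/C-c_i.
\end{equation*}
Then $\T_i(x,\xi)\le1$ is equivalent to $g_i(x)\le-\xi$, and $\tilde g_i(x)\le-\xi$ implies $\T_i(x,\xi)\le C$. By homogeneity it suffices to find a set $I$, of size bounded in terms of $d$ and $C$, with $\max_{i\in[m]}\tilde g_i\le\max_{i\in I}g_i$.

After translating the $p_i$ and adding a constant to the $c_i$, we may assume that $\max_i\tilde g_i$ has minimum value $0$ at the origin. Then $c_i\ge\|p_i\|^2/C$ for all $i$. By the Fermat rule and Carath\'eodory's theorem, $0$ is a convex combination of at most $d$ points $p_i$ with $c_i=\|p_i\|^2/C$. Put their indices in $I$. For each $x$, one of them has $\la x,p_i\ra\le0$, so $\max_Ig_i(x)\ge\|x\|^2$. If $c_i\ge\|p_i\|^2/(C-1)$, then $\tilde g_i(x)\le\|x\|^2$ by the Cauchy--Schwarz inequality.

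Let $J$ be the set of the remaining indices, and suppose that $J\ne\emptyset$. Add to $I$ an index $j\in J$ with $r=\|p_j\|>0$ largest, and put $\theta=(C-2)/(C-1)$. Then $g_j(x)\ge\theta r^2-2r\|x\|$. Considering separately $\|x\|\le\theta r/4$ and $\|x\|>\theta r/4$, we get $\max_Ig_i\ge\theta^2r^2/16$ everywhere.

Partition $r\B$ into $O_d(\theta^{1-d})$ cells of diameter at most $\sigma=\theta r/12$. From each cell that contains points $p_i$ with $i\in J$, add to $I$ one such index with the least $c_i$. Let $i\in J$, and let $i'$ be the index chosen from its cell. If $\|x-p_i\|\ge4\sigma$, then $\|x-p_{i'}\|^2\ge\frac9{16}\|x-p_i\|^2$, so $\tilde g_i(x)\le g_{i'}(x)$. Otherwise $\tilde g_i(x)\le8\sigma^2<\theta^2r^2/16$. $\h$

\section{Applications to Facility Location}

Core-sets reduce a nonconvex problem with many targets to problems with boundedly many targets. The method below is Clarkson's reweighting scheme \cite{cl}, adapted to approximate feasibility.

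Suppose that $\kappa_F(b,C)\le k$, and put $s=s(k)$. For an engulfing dynamic one may take $C=M^3+1$ and $k=2^b$. Given a problem of type $b$ and a trial radius $t>0$, give every target weight $1$ and repeat the following round.
\begin{enumerate}
\item Draw $4ks$ indices independently, with probabilities proportional to the weights.
\item Find $x\in\Omega$ with $\T_i(x)\le t$ for all drawn indices. If there is none, stop; then $R\ge t$.
\item If $\max_{i\in[m]}\T_i(x)\le C^3t$, stop and return $x$.
\item Let $V=\{i:\T_i(x)>Ct\}$. If $V$ carries at most the fraction $1/(2s)$ of the total weight, double the weights in $V$.
\end{enumerate}

\begin{theorem}
The expected number of rounds of this method is at most $12s\ln m+2$.
\end{theorem}
\pf Use the sets $U_i(t)$ from the proof of Corollary \ref{equal}. No index of $V$ is dominated by the sample for the pair $(U(t),U(Ct))$. By Lemma \ref{samp}(i) and Markov's inequality, each round stops or doubles weights with conditional probability at least $1/2$.

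By Theorem \ref{core}, there is a fixed set $I$ with $|I|\le s$ and $U_I(Ct)\subseteq U_{[m]}(C^3t)$. Whenever Step 4 is reached, $V$ meets $I$. After $r$ doublings, some index of $I$ has weight at least $2^{r/s}$, while the total weight is at most $me^{r/(2s)}$. Hence $r\le6s\ln m$, and the bound follows. $\h$\medskip

If $\Omega$ is convex, Step 2 splits into at most $b^{4ks}$ convex feasibility problems with point targets. Their number is independent of $m$ and of the dimension.

We close with the problem of locating $q\ge2$ facilities. Here $\Omega\subseteq X^q$ is any nonempty closed set of admissible placements, and a target is served by the facility that reaches it first:
\begin{equation*}
\T_i(x^1,\ldots,x^q)=\min_{r\in[q]}\T_i(x^r).
\end{equation*}
Let $h_F^q(b)$ be the Helly number defined by (\ref{radii}) for these functions. Corollary \ref{equal} holds for it with the same proof. For a half-space one has $h_F^q(b)=1$, as before.

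\begin{theorem}
Let $q\ge2$, and suppose that $F$ is not a half-space. Then $h_F^q(1)=h_F(q)$. For $b\ge2$, one has $h_F^q(b)=\binom{q+b}{q}$ if $F$ is equivalent to $-F$, and $h_F^q(b)=\infty$ otherwise.
\end{theorem}
\pf Since $p-x=(-x)-(-p)$, reflection in the origin exchanges the roles of facilities and target points in (\ref{com}). This proves the first claim.

Let $b\ge2$, and suppose that $\rr\le c\rho$ with $c\ge1$. Put $n=\binom{q+b}{q}+1$ and $C=cn(q+b)$, and suppose that $n$ placements and $n$ targets satisfy (\ref{com}). Join a facility $x$ and a target point $p$ when $p-x\in F$. Two vertices of one component of this graph differ by a vector in $CF$. Let $A_i$ be the set of components met by the $i$th target, and let $B_i$ be the set met by the $i$th placement. Then $|A_i|\le b$, $|B_i|\le q$, and $A_i\cap B_j=\emptyset$ exactly when $i=j$. By the theorem of Bollob\'as \cite{bo}, such a system has at most $\binom{q+b}{q}$ pairs, a contradiction. For the lower bound, take $q+b$ widely spaced multiples of a vector $z$ as in (\ref{space}), and split them in all ways into a placement and a target.

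If $F$ is not equivalent to $-F$, fix $n$ and $C$, and choose $w$ with $nw\in F$ and $\rho(-w)>C$. For $i\in[n]$, place facilities at $iw$ and $z-iw$, repeating one of them if $q>2$, and let
\begin{equation*}
\Omega_i=\{(i-1)w,\;z-(i+1)w\}.
\end{equation*}
The $j$th placement reaches the first point of $\Omega_i$ within time $1$ if $j<i$, and the second if $j>i$. If $z$ is a large enough multiple of a vector as in (\ref{space}), the $i$th placement reaches neither point within time $C$. So (\ref{com}) holds for all $n$ and $C$. $\h$

\section{Concluding Remarks}

We have determined the dynamics for which the smallest intersecting ball problem with finite targets has a Helly-type theorem, and we have found the exact Helly numbers. For targets of two or more points, the asymptotic cone does not decide the question. The deciding condition is the two-point property (\ref{eng}), and the quadrant is the only obstruction. We have not addressed the generalized differentiation of nonconvex minimal time functions, which was also proposed in \cite{nva}.

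Two questions remain. The factor in (\ref{expl}) does not depend on $b$, but the factor we obtain with exactly $2^b$ targets does, and we do not know whether this dependence is necessary. For single-point targets, Theorem \ref{hid} identifies the Helly number but gives no list of obstructions to its finiteness. Example \ref{pow} shows that nonpolyhedral asymptotic cones are not the only ones.

\end{document}
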